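# Black-box complexity: Weighted Max-Cut and Max-SAT are hard for memory-less and small ranking-based optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted MAX-CUT and MAX-$d$-SAT have polynomial black-box complexity, because an optimizer can learn the instance and then solve it without queries. We prove, with no complexity-theoretic assumption, that memory restrictions remove this effect. For memory size one and sufficiently large integer weights, the black-box complexity of MAX-4-SAT is $2^{\Theta(n)}$ and that of MAX-CUT is $2^{\Omega(n\log\log n/\log n)}$. For ranking-based algorithms, weights of polynomial length suffice, and MAX-$2r$-SAT with fixed $r\ge2$ requires $2^{\Omega(n)}$ queries even with memory size $n^{r-1-\varepsilon}$. These bounds follow from one trade-off for algorithms that inspect two function values at a time. Extending it to three values would prove $\mathrm{NP}\not\subseteq\mathrm{L/poly}$.

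*Keywords:* Black-box complexity, Computational complexity, Randomized algorithms, Time–space trade-offs

## 1. Introduction

Black-box complexity counts the function evaluations that a general-purpose optimizer needs on a class of functions. Droste, Jansen, and Wegener [11] introduced it to obtain lower bounds for search heuristics without unproven assumptions. They also noticed its main defect: NP-hard problems can have polynomial black-box complexity. A few queries reveal the instance, and all further computation is free. Since most heuristics store only a few search points, they proposed to restrict the memory. We ask whether this restriction actually makes standard NP-hard problems hard.

On the one hand, restricted algorithms have repeatedly turned out to be powerful. Memory size one does not change the order of the complexity of ONEMAX [8]. Unbiased algorithms solve an NP-hard subclass of PARTITION with $O(n\log n)$ queries [7]. Polynomially many comparisons of function values suffice for every linear combinatorial optimization problem, including weighted MAX-CUT [6,14].

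On the other hand, Storch [19] proved an exponential gap between memory sizes one and two. His classes were constructed for this purpose; see also the survey [9]. The exponential bounds in [10] rely on elitist selection. The memory bound for genetic algorithms in [5] concerns operators that deliver a stream of parity equations, and it uses the learning lower bound of Raz [18]. Exponential trade-offs between memory and queries are also known for continuous feasibility problems with a separation oracle [3,21]. We know of no earlier superpolynomial bound caused by memory for a standard combinatorial problem with its usual objective function. There is an evident obstacle. An algorithm that can reread the instance can simulate a branching program, and no superpolynomial branching program bound is known for a problem in NP.

We prove the following worst-case bounds for finding an exact optimum. Here $r\ge2$ and $0<\varepsilon\le1$ are constants.

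| Algorithms | Weighted problem | Queries | Weights |
|---|---|---|---|
| all with memory size 1 | MAX-4-SAT | $2^{\Theta(n)}$ | large, no explicit bound |
| all with memory size 1 | MAX-CUT | $2^{\Omega(n\log\log n/\log n)}$ | large, no explicit bound |
| ranking-based, memory size $n^{r-1-\varepsilon}$ | MAX-$2r$-SAT | $2^{\Theta(n)}$ | $O(n^{r+1})$ bits |
| ranking-based, memory size $k=o(n)$ | MAX-CUT | $k^{-1}2^{\Omega(n/(k+\log n))}$ | $O(n^2)$ bits |

The algorithms may use a step counter, arbitrary variation operators, non-elitist selection, and unlimited computation. In particular, the first two rows cover simulated annealing with any neighborhood and any cooling schedule.

Section 2 states the trade-off behind these bounds. In Section 3 we construct a large set of search points on which a hidden linear equation is hard to exploit. In Section 4 we nest many such equations, each of which multiplies the running time. In Section 5 we hide them in the weights, first from comparisons and then from exact values. Section 6 shows that two natural strengthenings run into the branching program obstacle. We begin with the model and the tools.

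### 1.1. Black-box algorithms with bounded memory

The search space is $\{-1,1\}^n$, and all functions are maximized. Logarithms have base two.

The class MAX-CUT consists of the functions $\sum_{i<j}w_{ij}[x_i\ne x_j]$. A function in MAX-$d$-SAT gives the total weight of the satisfied clauses of a formula with at most $d$ literals per clause. All weights are nonnegative integers.

As in [19], an algorithm with *memory size* $k$ stores at most $k$ search points with their values. From these and the step number it chooses an offspring, queries it, and selects at most $k$ of the available points. It is *memory-less* if $k=1$. It is *ranking-based* if it uses only the order of the values, including ties. The black-box complexity of a class is the least worst-case expected number of queries until an optimum is queried.

One model covers both the memory-less and the ranking-based case.

**Algorithm 1** (Pairwise algorithm with $s$ bits). Start in a fixed state $\sigma_1\in\{0,1\}^s$. In step $t\ge1$:

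1. Depending on $t$ and $\sigma_t$, choose $x_t$ and query $f(x_t)$.
2. Depending on $t$, $\sigma_t$, and $f(x_t)$, choose $y_t$ and query $f(y_t)$.
3. Depending on $t$, $\sigma_t$, $f(x_t)$, and $f(y_t)$, choose $\sigma_{t+1}\in\{0,1\}^s$.

The choices are arbitrary functions, defined for all integer values. A randomized algorithm is a probability distribution on deterministic ones. We write $\omega$ for its random seed, which is not charged to the memory. The algorithm is *comparison-based* if $y_t$ does not depend on $f(x_t)$ and $\sigma_{t+1}$ depends on the two values only through the sign of $f(x_t)-f(y_t)$.

A memory-less algorithm is a pairwise algorithm with $n+1$ bits: the state records the stored point $x_t$, and $y_t$ is the offspring. If nothing is stored, take $x_t=y_t$. A ranking-based algorithm with memory size $k$ is simulated by a comparison-based algorithm with $O(kn)$ bits and $k$ steps per query.

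### 1.2. Methods for the lower bounds

We use two published theorems.

**Theorem 1** (Edmonds [12]). *A finite set $Z$ of vectors is a union of two linearly independent sets if $|Z'|\le2\operatorname{rank}Z'$ for all $Z'\subseteq Z$.*

**Theorem 2** (Austin [2], extending Tao [20]). *Let $T_1,\dots,T_d$ be commuting measure-preserving actions of $\mathbb Z^p$ on a probability space, and let $F_1,\dots,F_d$ be bounded measurable functions. For a Følner sequence $(I_j)$ in $\mathbb Z^p$ and base points $\zeta_j$, the averages of $\prod_iF_i\circ T_i^\zeta$ over $\zeta\in I_j+\zeta_j$ converge in $L^2$. The limit depends neither on $(I_j)$ nor on $(\zeta_j)$.*

We only need Følner sequences of boxes whose shortest side tends to infinity.

Several ideas in the proofs come from earlier work. Cutting a run into windows and taking a union bound over states is due to Borodin and Cook [4]. Hidden orthogonality constraints were used for memory bounds by Marsden, Sharan, Sidford, and Valiant [15], and in several layers by Blanchard [3] and by Yu and Blanchard [21]. Lemma 5 constructs a real analogue of the subspace-evasive sets of Pudlák and Rödl [17]. The closure in Lemma 6 is modeled on closures in proof complexity [1]. Large numbers have long been used to reduce general algorithms to comparisons, by Ramsey arguments [16]. Our function values satisfy many linear relations, and we use Furstenberg's correspondence principle and van der Corput's averaging argument instead.

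### 1.3. Random integer vectors

For $R\ge1$, let $\mathcal G_R$ be the distribution on $\mathbb Z^N$ with $\Pr[a]$ proportional to $e^{-\|a\|_1/R}$. Its coordinates are independent. Each has largest point probability $\tanh(1/(2R))\le1/(2R)$ and mean absolute value $1/\sinh(1/R)\le R$. For $a\sim\mathcal G_R$ the following hold.

- **(G1)** If $z_1,\dots,z_j$ are linearly independent, then $a$ is orthogonal to all of them with probability at most $(2R)^{-j}$.
- **(G2)** If $z\in\{-1,1\}^N$, then $\Pr[\langle a,z\rangle=0]\ge1/(10NR)$.
- **(G3)** Translating an event by $w\in\mathbb Z^N$ with $\|w\|_1\le R/2$ changes its probability by a factor of at most two.

For (G1), fix all coordinates outside a nonsingular minor. For (G2), Markov's inequality gives $|\langle a,z\rangle|\le2NR$ with probability at least $1/2$. This range contains at most $5NR$ integers, and zero is a most likely value because the characteristic function is positive. Property (G3) follows from the definition.

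## 2. Memory-unrestricted vs. memory-restricted algorithms

Our functions are polynomials of constant degree $d$, with $d=2$ for MAX-CUT. Such a polynomial is determined by its values on the $O(n^d)$ points with at most $d$ entries $-1$. Hence the unrestricted black-box complexity is $O(n^d)$. With unrestricted memory, even $O(n^{d+1}\log^2n)$ comparisons suffice in expectation [6, Theorem 1.1]. Both bounds hold for weights of any size. With small memory the situation is different.

**Theorem 3.** *For every integer $r\ge1$ there is $c>0$ such that the following holds for large $n$. Let $n\le s\le cn^{r+1}$ and $\kappa=s/n^r$, and define $T^*$ by*
$$\log T^*=c\,n\,\frac{\log\bigl(2+(\log n)/\kappa\bigr)}{\kappa+\log n}.$$
*There is a finite subclass $F$ of MAX-$2r$-SAT such that every randomized pairwise algorithm with $s$ bits, on some $f\in F$, queries an optimum within $T^*$ steps with probability at most $2^{-cn}$. For comparison-based algorithms, weights of $O(n^{r+1})$ bits suffice. For $r=1$, both statements also hold for MAX-CUT.*

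**Corollary 4.** *The bounds in the table of Section 1 hold. In particular, the ranking-based black-box complexity of weighted MAX-CUT is superpolynomial for every memory size $k=o(n/\log n)$.*

**Proof.** Use the simulations of Section 1.1. For the first two rows take $s=n+1$, with $r=2$ and $r=1$. For the third row, $\kappa=O(n^{-\varepsilon})$. For the fourth, $\kappa=\Theta(k)$. The upper bound $2^n$ follows by enumerating the search space with the step counter. ∎

Sections 3–5 prove Theorem 3. Throughout, $r$ is fixed and $n$ is sufficiently large.

## 3. Sets on which linear equations are hard to exploit

Let $m=\lfloor n/r\rfloor$ and $N=m^r$. Split the first $rm$ entries of $x$ into blocks $x^1,\dots,x^r$ of length $m$, and put
$$\psi(x)=x^1\otimes\dots\otimes x^r\in\{-1,1\}^N.$$
For MAX-CUT, simply $\psi(x)=x$. We identify each vector in $\{-1,1\}^N$ with its negative and fix one representative. Thus two distinct sign vectors are linearly independent. Let $\Psi$ be the image of $\psi$. It has $2^{r(m-1)}$ elements, and $\psi(x)$ is uniform on $\Psi$ for uniform $x$.

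We first show that a single linear equation can define an exponentially large set with few linear dependencies.

**Lemma 5.** *There are a constant $0<\gamma<1/8$, depending only on $r$, and a vector $a_0\in\mathbb Z^N$ with nonzero entries of absolute value at most $2^{2n}$, such that*
$$K_1=\{z\in\Psi:\langle a_0,z\rangle=0\}$$
*has at least $2^{\gamma n}$ elements, and every $Y\subseteq K_1$ with $|Y|\le\gamma N$ has rank at least $|Y|/2$.*

**Proof.** Put $\delta=1/200$, $\theta=\delta/(2\cdot4^r)$, and $\gamma=\delta\theta/(32r)$.

*Step 1: random points have small projections.* Let $A$ be a symmetric $m\times m$ matrix with eigenvalues $\lambda_i\in[0,1]$. For a uniform sign vector $u$ and a standard Gaussian vector $g$,
$$\mathbb E\,e^{u^{\mathsf T}Au/4}=\mathbb E\,e^{\langle u,A^{1/2}g\rangle/\sqrt2}\le\mathbb E\,e^{g^{\mathsf T}Ag/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le2^{\operatorname{tr}A/2}.$$

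Let $\Pi$ be an orthogonal projection in $\mathbb R^N$ of rank at most $\theta N$. For uniform $x$ put
$$X_i=\mathbb E\bigl[\|\Pi\psi(x)\|^2/N\mid x^1,\dots,x^i\bigr].$$
Then $X_0\le\theta$. Given the earlier blocks, $X_i=(x^i)^{\mathsf T}Ax^i/m$ for a matrix $A$ as above with $\operatorname{tr}A=mX_{i-1}$. If $X_{i-1}\le\theta':=4^{i-1}\theta$, Markov's inequality bounds the conditional probability of $X_i>4\theta'$ by $2^{\theta'm/2}e^{-\theta'm}\le2^{-\theta m/2}$. Hence
$$\Pr\bigl[\|\Pi\psi(x)\|^2/N>\delta/2\bigr]\le r2^{-\theta m/2}.\tag{1}$$

*Step 2: the choice of $a_0$.* For the rest of this proof, scale sign vectors to length one. For a sequence $z_1,\dots,z_j$, let $p_i$ be the squared length of the projection of $z_i$ onto the span of its predecessors. Call the sequence *bad* if $\sum_ip_i>\delta j$.

In a bad sequence, at least $\delta j/2$ of the $p_i$ exceed $\delta/2$. By (1), for $j\le\gamma N$ the fraction of bad sequences in $\Psi^j$ is at most
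$$2^j\bigl(r2^{-\theta m/2}\bigr)^{\delta j/2}\le2^{-4\gamma nj}.$$

Draw $a_0\sim\mathcal G_R$ with $R=|\Psi|2^{-2\gamma n}$. By (G1), the expected number of linearly independent bad sequences in $K_1$ of length at most $\gamma N$ is at most
$$\sum_{j\ge1}\bigl(|\Psi|2^{-4\gamma n}/(2R)\bigr)^j\le2^{-2\gamma n}.$$
An entry of $a_0$ that is zero or exceeds $2^{2n}$ in absolute value occurs with probability $2^{-\Omega(n)}$.

By (G2), $\mathbb E|K_1|\ge2^{2\gamma n}/(10N)$. By (G1) and (G2), $\mathbb E|K_1|^2\le\mathbb E|K_1|+(5N)^2(\mathbb E|K_1|)^2$. The Paley–Zygmund inequality gives $|K_1|\ge2^{\gamma n}$ with probability $\Omega(N^{-2})$. So we can fix $a_0$ with the required entries, the required size of $K_1$, and the following property.

**(P)** No linearly independent sequence in $K_1$ of length at most $\gamma N$ is bad.

*Step 3: no two disjoint bases.* Suppose that $z_1,\dots,z_j$ and $z'_1,\dots,z'_j$ are disjoint subsets of $K_1$ and bases of the same space, where $1\le j\le\gamma N$. We derive a contradiction by finding a bad mixture of the two bases.

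Let $(e_i)$ and $(e'_k)$ be their Gram–Schmidt bases. Put $\alpha_i=\|z_i-e_i\|$ and $\alpha'_k=\|z'_k-e'_k\|$. Since $\alpha_i^2=2-2\sqrt{1-p_i}\le2p_i$, property (P) gives
$$\sum_i\alpha_i^2\le2\delta j,\qquad\sum_k\alpha_k'^2\le2\delta j,\qquad\langle z'_k,z_i\rangle^2\le2\delta.$$
The matrix $u_{ki}=\langle e'_k,e_i\rangle$ is orthogonal, and $|u_{ki}|\le\sqrt{2\delta}+\alpha_i+\alpha'_k$. Therefore
$$\sum_{k,i}u_{ki}^4\le3\sum_{k,i}u_{ki}^2(2\delta+\alpha_i^2+\alpha_k'^2)\le18\delta j.$$

For a uniformly random $I\subseteq\{1,\dots,j\}$, the number $q_k=\sum_{i\in I}u_{ki}^2$ has mean $1/2$ and variance $\frac14\sum_iu_{ki}^4$. Choose $I$ with $\sum_k(q_k-1/2)^2\le4.5\,\delta j$. Passing to the complement if necessary, assume $|I|\le j/2$.

Extend $(z_i)_{i\in I}$ to a basis by vectors $(z'_k)_{k\in J}$. Then $j/2\le|J|\le j$, and the Cauchy–Schwarz inequality gives
$$\sum_{k\in J}q_k\ge j/4-j\sqrt{4.5\,\delta}=j/10.\tag{2}$$

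Let $\Pi$ and $\Pi'$ project onto the spans of $(z_i)_{i\in I}$ and $(e_i)_{i\in I}$, respectively. In the Frobenius norm,
$$\|\Pi-\Pi'\|_F^2=2\sum_{i\in I}\bigl(1-\|\Pi e_i\|^2\bigr)\le2\sum_{i\in I}\bigl(1-\langle z_i,e_i\rangle^2\bigr)\le2\delta j.$$
Property (P) for the mixed basis gives $\sum_{k\in J}\|\Pi z'_k\|^2\le\delta j$. Now $q_k=\|\Pi'e'_k\|^2$, and
$$\Pi'e'_k=(\Pi'-\Pi)e'_k+\Pi(e'_k-z'_k)+\Pi z'_k.$$
The triangle inequality yields $\sum_{k\in J}q_k\le(2\sqrt2+1)^2\delta j<j/10$. This contradicts (2).

*Step 4: the rank bound.* If some $Y$ violates the claim, take an inclusion-minimal nonempty $Z\subseteq Y$ with $|Z|\ge2\operatorname{rank}Z$. Deleting one element shows that $|Z|=2\operatorname{rank}Z$. By minimality and Theorem 1, $Z$ consists of two disjoint bases of its span. This contradicts Step 3. ∎

Fix $a_0$ and $K_1$. Let $o\in\{-1,1\}^N$ be the vector of signs of $a_0$. If $r=1$, we change signs of coordinates so that $o=(1,\dots,1)$. Since $\langle a_0,o\rangle\ne0$, the vector $o$ lies outside the span of $K_1$. So the rank bound also holds for subsets of $K_1\cup\{o\}$. Put
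$$D=\lfloor\gamma N/8\rfloor.$$

Next we show that $D$ evaluations of a random linear form on this set rarely find many zeros. Exact answers can determine further values, both by linear dependence and by integrality. The proof handles both effects with one counting function.

**Lemma 6.** *Let $H\ge(16N)^8$ and $b\ge1$ be integers, and let $a\sim\mathcal G_{2NH}$. A randomized strategy with unlimited memory adaptively chooses at most $D$ distinct vectors $z\in K_1\cup\{o\}$ and learns $\langle a,z\rangle$ for each. It receives at least $b$ zeros with probability at most $H^{-b/8}$.*

**Proof.** We may assume that the strategy is deterministic. For $Y\subseteq K_1\cup\{o\}$, let $\mu(Y)$ be the number of distinct tuples $(\langle v,z\rangle)_{z\in Y}$ with $v\in\{0,\dots,H-1\}^N$. Put
$$\Phi(Y)=\log_H\mu(Y)-|Y|/4.$$
Adding one vector multiplies $\mu$ by at most $NH\le H^2$, so it increases $\Phi$ by at most 2. Also $\mu(Y)\ge H^{\operatorname{rank}Y}$, so $\Phi(Y)\ge|Y|/4$ whenever $|Y|\le8D$.

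Let $Y_0=\emptyset$. When the strategy chooses its $i$th vector $z_i$, let $Y_i$ minimize $\Phi$ among the subsets of $K_1\cup\{o\}$ that contain $Y_{i-1}\cup\{z_i\}$ and have at most $8D$ elements. Break ties by a fixed rule, and reveal $\langle a,z\rangle$ for all $z\in Y_i$. Inductively, $\Phi(Y_i)\le2i$ and $|Y_i|\le8i$. Thus the process is well defined.

Condition on everything revealed before round $i$. This is exactly the event that $a$ has given inner products with $Y_{i-1}$, and it determines $Y_i$. Let $\emptyset\ne Z\subseteq Y_i\setminus Y_{i-1}$. The choice of $Y_{i-1}$ gives $\Phi(Y_{i-1}\cup Z)\ge\Phi(Y_{i-1})$; for $i=1$ this follows from $\Phi(\emptyset)=0$. Hence
$$\mu(Y_{i-1}\cup Z)\ge H^{|Z|/4}\mu(Y_{i-1}).$$
By the pigeonhole principle, at least $H^{|Z|/4}$ vectors $v_1,v_2,\ldots\in\{0,\dots,H-1\}^N$ give the same tuple on $Y_{i-1}$ and pairwise different tuples on $Z$.

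Translation by $v_k-v_1$ preserves the conditioning event. These translations map the event that $a$ is orthogonal to $Z$ onto pairwise disjoint events. By (G3), its conditional probability is therefore at most
$$2H^{-|Z|/4}\le(2H^{-1/4})^{|Z|}.$$

List the at most $8D$ revealed vectors in order of entry, using a fixed order within each round. Applying the last bound round by round shows that any $b$ fixed positions of the list exist and hold zeros with probability at most $(2H^{-1/4})^b$. A union bound gives $(16DH^{-1/4})^b\le H^{-b/8}$. ∎

## 4. Nested equations vs. small memory

For an integer $N\times N$ matrix $Q$, define
$$f_Q(x)=C\,o^{\mathsf T}Qo-\psi(x)^{\mathsf T}Q\psi(x),$$
where $C=1$ for MAX-CUT and $C=4^r-1$ for MAX-$2r$-SAT. Call $Q$ *admissible* if every entry $Q_{ij}$ has sign $o_io_j$.

For admissible $Q$, the function $f_Q$ belongs to the class in question. For MAX-CUT, the weights are $w_{ij}=2(Q_{ij}+Q_{ji})$. For MAX-$2r$-SAT, $f_Q$ is a sum of terms $|Q_{ij}|(C-\chi)$, where $\chi$ is a signed monomial of some degree $d\le2r$. If $d\ge1$, take the $2^{d-1}$ clauses that exclude the assignments with $\chi=1$, each with weight two. Their satisfied weight is $2^d-1-\chi$. What remains of $C-\chi$, also for $d=0$, is a nonnegative constant. Two complementary unit clauses supply it.

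Given $s$ as in Theorem 3, set
$$h=\Bigl\lceil8\log(16N)+\frac{1000s}{\gamma N}\Bigr\rceil,\qquad H=2^h,\qquad L=\Bigl\lfloor\frac{\gamma n}{6h}\Bigr\rfloor,$$
$$b=\Bigl\lceil\frac{32s}{h}\Bigr\rceil,\qquad B=\Bigl\lfloor\frac{D}{b+1}\Bigr\rfloor,\qquad T=B^{L-1}-1.$$
For small $c$ we have $h\le\gamma n/12$. Hence $L\ge2$ and
$$2^{\gamma n/12}\le H^L\le2^{\gamma n/6}.\tag{3}$$
Moreover, $b+1\le34s/h$ and $D\ge\gamma N/9$, so
$$\frac{D}{b+1}\ge\frac{\gamma Nh}{306s}\ge3+\Omega\Bigl(\frac{\log n}{\kappa}\Bigr).$$
Since $L-1=\Omega(n/(\kappa+\log n))$, it follows that $\lfloor T^*\rfloor\le T\le H^L$ for small $c$.

A tuple $a=(a_1,\dots,a_L)$ of vectors in $\mathbb Z^N$ defines nested sets
$$K_{\ell+1}=\{z\in K_\ell:\langle a_\ell,z\rangle=0\},\qquad1\le\ell\le L.$$
We want instances whose optima lie in $\psi^{-1}(K_{L+1})$ and which reveal $a_\ell$ essentially only on $K_\ell$. We now make the second requirement precise.

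Fix a pairwise algorithm with $s$ bits. A *mean* is a positive linear functional on bounded functions that maps the constant 1 to 1. All functions are assumed measurable in the seed $\omega$. An *ensemble* assigns to every tuple $a$ a mean on functions of $(\omega,Q)$. We write $P_a$ for the resulting finitely additive probability.

Start the algorithm on $f_Q$ in a prescribed step $t$ and state $\sigma$. A *history* $\eta$ is a possible finite initial part of the sequence
$$x_t,\ y_t,\ \sigma_{t+1},\ x_{t+1},\ y_{t+1},\ \sigma_{t+2},\ \dots$$
Let $P_a(\eta)$ be the probability that this run begins with $\eta$. There is no conditioning on the event that the original run reaches $\sigma$.

The ensemble is *local* if, for all $t$, $\sigma$, $\eta$, and $1\le\ell\le L$, we have $P_a(\eta)=P_{a'}(\eta)$ whenever

- $a$ and $a'$ differ only in component $\ell$, and
- $\langle a_\ell,z\rangle=\langle a'_\ell,z\rangle$ for $z=o$ and for all $z=\psi(x)\in K_\ell$ such that $x$ occurs in $\eta$ before its last entry.

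**Lemma 7.** *For every local ensemble there is a tuple $a$, with entries of absolute value at most $2^{3n}$ and with $K_{L+1}\ne\emptyset$, such that*
$$P_a\bigl(\text{a point of }\psi^{-1}(K_{L+1})\text{ is queried within }T\text{ steps}\bigr)\le4H^{-L/4}.$$

**Proof.** Put $H_\ell=H$ for $\ell<L$, and $H_L=H^{4L}$. Draw the vectors $a_\ell\sim\mathcal G_{2NH_\ell}$ independently.

A *window* is an interval of steps within $1,\dots,T$. It *contains* $z$ if a point $x$ with $\psi(x)=z$ is queried in it. Let $\mathcal E(\ell,t,\sigma,j)$ be the following event for the run started in step $t$ and state $\sigma$: some window beginning at $t$ contains fewer than $D$ elements of $K_\ell$ but at least $j$ elements of $K_{\ell+1}$. We claim that
$$\mathbb E_aP_a\bigl(\mathcal E(\ell,t,\sigma,j)\bigr)\le H_\ell^{-j/8}.\tag{4}$$

Fix all components of $a$ except $a_\ell$; this fixes $K_\ell$. A strategy as in Lemma 6 first asks for $\langle a_\ell,o\rangle$. It then generates the run entry by entry, and asks for $\langle a_\ell,z\rangle$ whenever a new $z\in K_\ell$ appears. After history $\eta$, it chooses the next entry $e$ with probability $P_a(\eta e)/P_a(\eta)$. By locality, the answers already received determine this ratio. The strategy stops after $D$ questions or after step $T$. In the event $\mathcal E(\ell,t,\sigma,j)$ it receives at least $j$ zeros. So Lemma 6 gives (4).

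Now consider the actual run for fixed $\omega$ and $Q$. Suppose that no event $\mathcal E(\ell,t,\sigma,b)$ with $\ell<L$ holds. Call a window *$\ell$-rich* if it contains at least $b$ elements of $K_\ell$. For $\ell<L$, every $(\ell+1)$-rich window then contains at least $D$ elements of $K_\ell$.

Cut such a window, from the left, into shortest $\ell$-rich windows. Each piece contains at most $b+1$ elements of $K_\ell$, and the remainder contains fewer than $b$. So there are at least $B$ pieces. By induction, an $L$-rich window has length at least $B^{L-1}>T$.

Thus the first $T$ steps contain fewer than $b\le D$ elements of $K_L$. If they contain an element of $K_{L+1}$, then $\mathcal E(L,1,\sigma_1,1)$ holds. By (4), the probability in the lemma has expectation at most
$$LT2^sH^{-b/8}+H^{-L/2}\le2H^{-L/2}.\tag{5}$$
Here we used $H^{-b/8}\le2^{-4s}$, $s\ge n$, and (3).

It remains to ensure that $K_{L+1}$ is nonempty. Let $\xi=|K_{L+1}|$. By (G2), the inequality $20N^2\le H$, and (3),
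$$\mathbb E\xi\ge|K_1|\prod_{\ell=1}^L(20N^2H_\ell)^{-1}\ge2^{\gamma n}H^{-6L}\ge1.$$
By (G1) and (G2), $\mathbb E\xi^2\le\mathbb E\xi+(5N)^{2L}(\mathbb E\xi)^2$. Therefore
$$\Pr[\xi>0]\ge\frac1{1+(5N)^{2L}}\ge H^{-L/4}.$$
By Markov's inequality, an entry exceeds $2^{3n}$ in absolute value with probability at most $2^{-n}$. So both requirements on $a$ hold with probability at least $H^{-L/4}/2$. Conditioning (5) on them proves the lemma. ∎

## 5. Comparisons vs. exact function values

We now construct local ensembles for the two kinds of algorithms in Theorem 3.

### 5.1. Comparisons

Let $p=(1,2,4,\dots,2^{N-1})$. For $0\le j\le L$ put
$$Q_j=a_j(2^{N+1}a_j+p)^{\mathsf T},\qquad g_j(z)=z^{\mathsf T}Q_jz.$$
Choose the sign of $z$ so that $u=\langle a_j,z\rangle\ge0$. Then $g_j(z)=u(2^{N+1}u+\langle p,z\rangle)$. For $u\ge1$, this lies strictly between $2^Nu(2u-1)$ and $2^Nu(2u+1)$. These intervals are disjoint, and $\langle p,z\rangle$ determines $z$. Hence $g_j$ vanishes on the elements of $\Psi$ orthogonal to $a_j$, and it is positive and injective on the others.

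Let $W=1+\max_j\|Q_j\|_1$, where $\|\cdot\|_1$ sums the absolute values of all entries. Put
$$Q(a)=\sum_{j=0}^LW^{L-j}Q_j.$$
The term $j=0$ determines the sign of every entry, so $Q(a)$ is admissible. The function $f_{Q(a)}$ prefers lexicographically smaller tuples $(g_0(z),\dots,g_L(z))$. If $K_{L+1}\ne\emptyset$, its set of optima is therefore $\psi^{-1}(K_{L+1})$.

**Proof of Theorem 3 for comparison-based algorithms.** Let $P_a$ use the matrix $Q(a)$ and the algorithm's own seed distribution. Consider a comparison of points with distinct images $z,z'$.

If one of them lies outside $K_\ell$, then $g_j(z)\ne g_j(z')$ for some $j<\ell$. The outcome then does not depend on $a_\ell$. If both lie in $K_\ell$, the outcome depends on $a_\ell$ only through $\langle a_\ell,z\rangle$ and $\langle a_\ell,z'\rangle$. Points with equal images always tie. So the ensemble is local.

Lemma 7 and (3) give an instance with success probability $2^{-\Omega(n)}$ within $T$ steps. Since $\log W=O(n^r)$ and $L\le n$, its weights have $O(n^{r+1})$ bits. ∎

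### 5.2. Exact values

An algorithm that sees exact values could read $a_\ell$ from the digits of $f_{Q(a)}$. We therefore cover each scale with noise and leave the positions of the scales undetermined.

For positive integers $M_0,\dots,M_{L+1}$, choose uniformly and independently
$$v_j\in\{0,\dots,M_j-1\}^N\quad(0\le j\le L),\qquad V\in\{0,\dots,M_{L+1}-1\}^{N\times N}.$$
Put
$$Q=\sum_{j=0}^La_j\bigl((N+1)M_ja_j+v_j\bigr)^{\mathsf T}+V.\tag{6}$$
Fix a nonprincipal ultrafilter on the positive integers, and let $\operatorname{Lim}$ denote the limit along it. Our ensemble is the mean
$$\varphi\longmapsto\operatorname*{Lim}_{M_{L+1}}\ \operatorname*{Lim}_{M_L}\cdots\operatorname*{Lim}_{M_0}\ \mathbb E\,\varphi(\omega,Q),\tag{7}$$
where $\omega$ is independent of $Q$. The innermost limit is taken first, which corresponds to $M_0\gg M_1\gg\dots\gg M_{L+1}$.

All queries of a run share the same noise, so it is not enough to study them one at a time. The next lemma controls their joint distribution.

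**Lemma 8.** *Let $\mathcal U$ be a free abelian group of finite rank. Let $\mathfrak m$ be a mean on functions of $(\omega,U)$, $U\in\mathcal U$, that is invariant under translations of $U$. For $1\le i\le d$, let $\pi_i:\mathcal U\to\mathbb Z^2$ and $\tau_i:\mathbb Z^p\to\mathbb Z^2$ be homomorphisms with $q\tau_i(\mathbb Z^p)\subseteq\pi_i(\mathcal U)$ for some integer $q\ge1$. For $\{0,1\}$-valued functions $\varphi_i$, put*
$$\rho(\zeta)=\mathfrak m\Bigl[\prod_{i=1}^d\varphi_i(\omega,\pi_iU+\tau_i\zeta)\Bigr].$$
*Then the averages of $\rho$ over boxes in $\mathbb Z^p$ converge to a constant as the shortest side tends to infinity, uniformly in the position of the box.*

**Proof.** Since $\mathbb Z^p$ is free, there are homomorphisms $\lambda_i:\mathbb Z^p\to\mathcal U$ with $\pi_i\lambda_i=q\tau_i$. Fix a residue $\zeta_0$ modulo $q$. Map $(\omega,U)$ to the array
$$\bigl(\varphi_i(\omega,\pi_i(U+U')+\tau_i\zeta_0)\bigr)_{1\le i\le d,\ U'\in\mathcal U}.$$
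The mean $\mathfrak m$ assigns consistent, shift-invariant probabilities to the finite patterns of this array. By Kolmogorov's extension theorem, they define a shift-invariant probability measure $\nu$ on $\{0,1\}^{\{1,\dots,d\}\times\mathcal U}$.

Let $F_i$ be the coordinate $(i,0)$, and let $T_i^\zeta$ be the shift by $\lambda_i\zeta$. These actions commute, and
$$\rho(\zeta_0+q\zeta)=\int\prod_iF_i\circ T_i^\zeta\,d\nu.$$
Theorem 2 gives the claim within each residue class. In a large box, each residue class has relative size $q^{-p}+o(1)$, uniformly in the position of the box. ∎

**Lemma 9.** *For every pairwise algorithm, the ensemble (7) is local.*

**Proof.** Let $t,\sigma,\eta,\ell,a,a'$ be as in the definition of locality. Let $Y$ be the set of vectors, including $o$, on which $a_\ell$ and $a'_\ell$ are required to agree. Define the groups
$$\mathcal U=\Bigl\{\sum_{j<\ell}a_ju_j^{\mathsf T}:u_j\in\mathbb Z^N\Bigr\},\qquad G=\{g\in\mathbb Z^{N\times N}:z^{\mathsf T}gz=0\text{ for all }z\in Y\}.$$

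Write (6) as $Q=U+\Delta+V$, where $U\in\mathcal U$ collects the terms with $j<\ell$. With the same noise, the tuple $a'$ gives $U+\Delta'+V$. The assumption on $a'$ implies $\Delta'-\Delta\in G$.

Let $\mathfrak m$ be the expectation over $\omega,v_0,\dots,v_{\ell-1}$, followed by the limits in $M_0,\dots,M_{\ell-1}$. This mean is the same for $a$ and $a'$. It is invariant under $\mathcal U$, because a fixed translation of $v_j$ changes its distribution by $O(1/M_j)$ in total variation.

*Step 1: two kinds of factors.* The indicator of the history $\eta$ is a product of $\{0,1\}$-valued factors, one for each entry. Each factor depends on $\omega$ and on at most two values of $f_Q$, at points that occur earlier in $\eta$.

Let $\chi_1(Q)$ be the product of the factors whose points all have images in $K_\ell\cup\{o\}$. Let $\chi_2(Q)$ be the product of the others. We suppress $\omega$ in the notation. The images involved in $\chi_1$ belong to $Y$, so $\chi_1$ is invariant under $G$.

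A factor of $\chi_2$ depends on $Q$ only through $\pi(Q)=(f_Q(x),f_Q(y))$, where $x=y$ is allowed. Write $z=\psi(x)$ and $z'=\psi(y)$, ordered so that $z\notin K_\ell\cup\{o\}$. We claim that
$$\pi(\mathcal U)\text{ has finite index in }\pi(\mathbb Z^{N\times N}).\tag{8}$$

It suffices to show that every real relation $\lambda f_Q(x)+\lambda'f_Q(y)=0$ valid on $\mathcal U$ is valid for all $Q$. The left side is the entrywise inner product of $Q$ with
$$A=(\lambda+\lambda')C\,oo^{\mathsf T}-\lambda zz^{\mathsf T}-\lambda'z'z'^{\mathsf T}.$$
Validity on $\mathcal U$ means that $Aa_j=0$ for all $j<\ell$.

Any three distinct sign vectors are linearly independent. Indeed, a relation $z_3=\alpha z_1+\beta z_2$ forces $|\alpha+\beta|=|\alpha-\beta|=1$, and hence $\alpha\beta=0$. Now collect equal terms in $A$. By independence, the coefficient of $ww^{\mathsf T}$ vanishes whenever $\langle w,a_j\rangle\ne0$ for some $j<\ell$. This applies to $w=o$ and to $w=z$. If $z'\in\{o,z\}$, we conclude that $A=0$. Otherwise $\lambda+\lambda'=0=\lambda$, and again $A=0$. This proves (8).

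*Step 2: averaging along $G$.* Write $M=M_{L+1}$. Since $\chi_1$ is invariant under $G$, it suffices to show that
$$\mathbb E_V\,\mathfrak m\Bigl[\chi_1(U+\Delta+V)\bigl(\chi_2(U+\Delta+V)-\chi_2(U+\Delta'+V)\bigr)\Bigr]\tag{9}$$
tends to zero as $M\to\infty$, uniformly over all $\Delta,\Delta'$ with $\Delta'-\Delta\in G$. Averaging over $v_\ell,\dots,v_L$ and taking the remaining limits in (7) then gives $P_a(\eta)=P_{a'}(\eta)$.

Fix a basis of $G$. Let $G_M$ consist of its integer combinations with coefficients in $[0,\sqrt M)$. Replacing $V$ by $V+g$, with $g$ uniform in $G_M$, changes (9) by $O(M^{-1/2})$, uniformly in $\Delta$ and $\Delta'$. It does not affect $\chi_1$. By the Cauchy–Schwarz inequality, the square of the resulting expression is at most
$$\mathbb E_V\,\mathfrak m\Bigl[\Bigl(\mathbb E_g\bigl(\chi_2(U+\Delta+V+g)-\chi_2(U+\Delta'+V+g)\bigr)\Bigr)^2\Bigr].\tag{10}$$

On the free abelian group $\mathbb Z^{N\times N}\times G\times G$, define
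$$\rho(V,g,g')=\mathfrak m\bigl[\chi_2(U+V+g)\,\chi_2(U+V+g')\bigr].$$
By (8), Lemma 8 applies to $\rho$. Expanding (10) gives four averages of $\rho$ with signs $+,-,-,+$. They are taken over the translates of the box $\{0,\dots,M-1\}^{N\times N}\times G_M\times G_M$ by $(\Delta,g_0,g'_0)$, where $g_0,g'_0\in\{0,\Delta'-\Delta\}$. All four converge uniformly to the same constant. Hence (10), and with it (9), tends to zero uniformly. ∎

**Proof of Theorem 3 for all pairwise algorithms.** Take $a$ from Lemmas 7 and 9. For a sign vector $z$, term $j$ of (6) contributes
$$\langle a_j,z\rangle\bigl((N+1)M_j\langle a_j,z\rangle+\langle v_j,z\rangle\bigr)$$
to $z^{\mathsf T}Qz$. This is zero if $\langle a_j,z\rangle=0$, and at least $M_j$ otherwise. Also $|z^{\mathsf T}Vz|\le N^2M_{L+1}$. So all optima lie in $\psi^{-1}(K_{L+1})$ once $M_j>2N^2M_{L+1}$ for every $j\le L$. Every matrix (6) is admissible once $M_0$ is large enough relative to the other scales.

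Choose $M_{L+1},M_L,\dots,M_0$ in this order. Every set in the ultrafilter is unbounded, so we can meet these conditions while approximating the successive limits in (7) as closely as we wish. Averaging over the noise then gives an instance on which the success probability within $T$ steps is less than $5H^{-L/4}$. By (3), this is at most $2^{-cn}$ for small $c$.

Finally, one finite class serves for all algorithms. The deterministic $T$-step algorithms form a countable product of finite sets. So the probability measures on them form a weakly compact space. Success on a fixed instance depends on finitely many coordinates. Hence the measures with success probability less than $5H^{-L/4}$ on that instance form an open set. These open sets cover the space, and a finite subcover gives $F$. ∎

## 6. Two vs. three function values

Theorem 3 allows two values per step, and for exact values it uses weights of uncontrolled size. Allowing three values, or reducing the weights to polynomial length, would prove $\mathrm{NP}\not\subseteq\mathrm{L/poly}$. The treatment of scales below is in the spirit of Frank and Tardos [13].

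**Theorem 10.** *Assume $\mathrm{NP}\subseteq\mathrm{L/poly}$, and fix $d$. For integer-valued polynomials of degree at most $d$ on $\{-1,1\}^n$, the following algorithms exist. Both use $O(n)$ bits and polynomially many steps.*

*(a) For any fixed polynomial bound on the bit length of the values, a deterministic pairwise algorithm that finds an optimum.*

*(b) For values of any size, a randomized algorithm that inspects three values per step and finds an optimum with probability $1-o(1)$.*

**Proof.** Let $e_1,\dots,e_J$ be the $J=O(n^d)$ points with at most $d$ entries $-1$. Möbius inversion gives $f(z)=\sum_i\phi_i(z)f(e_i)$, where $\phi(z)\in\mathbb Z^J$ is computable in polynomial time.

The assumption implies $\mathrm{P^{NP}}\subseteq\mathrm{P/poly}=\mathrm{L/poly}$. So each output bit of a polynomial-time computation with an NP oracle has a branching program of polynomial size. An algorithm can run this program with $O(\log n)$ bits if it can obtain any input bit in one step.

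For (a), take the bits of the values $f(e_i)$ as input, and compute the lexicographically first optimum bit by bit.

For (b), Cramer's rule gives $\Lambda=2^{\mathrm{poly}(n)}$ with the following property. If a vector $\phi(z)-\phi(z')$ lies in the span of other vectors of this form, it is a combination of them whose coefficients have absolute sum at most $\Lambda$. The algorithm maintains points $x,y$ with
$$\max f-f(x)\le\Lambda\delta,\qquad\text{where }\delta=|f(y)-f(x)|.\tag{11}$$
To start, take any $x$ and a list of at most $J$ points $z$ whose vectors $\phi(z)-\phi(x)$ span all such vectors. Let $y$ maximize $|f(y)-f(x)|$ on the list. This needs three values per step.

If $\delta=0$, then $x$ is optimal. Otherwise the algorithm performs the following phase. Put $\epsilon=4^{-n}/\Lambda$ and $\beta=\epsilon/(8\Lambda)$. Take a fresh uniform $\theta\in[\epsilon,2\epsilon]$ from the seed. Define
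$$u(z)=\theta\,(f(z)-f(x))/\delta,$$
and let $\bar u(z)\in[-1/2,1/2)$ be its residue modulo one.

If $\bar u(z)\ne u(z)$ is possible, then $u(z)$ is uniform on an interval of length at least $1/4$. In that case $|\bar u(z)|\le4\epsilon\Lambda$ has probability at most $40\epsilon\Lambda$. So, except with probability $40\cdot2^{-n}$, every $z$ with $|\bar u(z)|\le4\epsilon\Lambda$ satisfies $\bar u(z)=u(z)$. Assume this.

Any bit of the fractional part of $\theta f(e_i)/\delta$ is available in one step, from $f(x)$, $f(y)$, and $f(e_i)$. From $x$ and polynomially many of these bits, one computes in polynomial time a number $\tilde u(z)\in[-1/2,1/2)$ within $\beta$ of $u(z)$ modulo one.

Let $Z=\{z:|\tilde u(z)|\le3\epsilon\Lambda\}$. By (11), this set contains all optima. On $Z$ we have $|\tilde u-u|\le\beta$. Let $x'$ be the first maximizer of $\tilde u$ on $Z$, and put
$$Z'=\{z\in Z:\tilde u(z)\ge\tilde u(x')-2\beta\}.$$
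Then $Z'$ contains all optima, and $|f(z)-f(x')|\le4\beta\delta/\epsilon=\delta/(2\Lambda)$ on $Z'$.

With an NP oracle one can compute $x'$ and a list of at most $J$ points of $Z'$ whose vectors $\phi(z)-\phi(x')$ span all such vectors for $z\in Z'$. The algorithm generates the list one point at a time and keeps a point $y'$ that maximizes $|f(y')-f(x')|$. The pair $(x',y')$ satisfies (11), and its difference is at most $\delta/(2\Lambda)$. Only a constant number of points and counters are stored.

The vectors $\phi(y)-\phi(x)$ of the phases with $\delta>0$ are linearly independent. Otherwise one of them lies in the span of the later ones, which gives $\delta\le\Lambda\cdot\delta/(2\Lambda)$. So the algorithm reaches $\delta=0$ after at most $J$ phases, except with probability $O(J2^{-n})$. ∎

## 7. Conclusions

Memory restrictions do make standard NP-hard problems provably hard in the black-box setting. For weighted MAX-4-SAT with sufficiently large weights, no memory-less algorithm improves on enumeration by more than a constant factor in the exponent. For every polynomial population size, the same holds for ranking-based algorithms on weighted MAX-$d$-SAT, with a suitable constant $d$ and weights of polynomial length.

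Our bounds concern exact optimization of weighted instances. They say nothing about unweighted instances or about approximation. They also do not cover algorithms with memory size at least two that combine three or more exact values in one decision. For MAX-CUT, it remains open whether the exponent is linear in $n$, and how large a population a ranking-based algorithm needs to succeed with polynomially many queries.

## References

[1] M. Alekhnovich, A. Razborov, Lower bounds for polynomial calculus: non-binomial case, in: Proc. FOCS, 2001.

[2] T. Austin, On the norm convergence of non-conventional ergodic averages, Ergodic Theory Dynam. Systems 30 (2010) 321–338.

[3] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, in: Proc. FOCS, 2024.

[4] A. Borodin, S. Cook, A time-space tradeoff for sorting on a general sequential model of computation, SIAM J. Comput. 11 (1982) 287–297.

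[5] A. Brandenberger, I. Doron-Arad, E. Mossel, Genetic algorithms with optimization guided operators, arXiv:2606.12279, 2026.

[6] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M.R. Pittu, J. Schneider, D.P. Woodruff, Combinatorial optimization using comparison oracles, arXiv:2511.15142, 2025.

[7] B. Doerr, T. Kötzing, C. Winzen, Too fast unbiased black-box algorithms, in: Proc. GECCO, 2011.

[8] B. Doerr, C. Winzen, Playing Mastermind with constant-size memory, Theory Comput. Syst. 55 (2014) 658–684.

[9] C. Doerr, Complexity theory for discrete black-box optimization heuristics, arXiv:1801.02037, 2018.

[10] C. Doerr, J. Lengler, Introducing elitist black-box models: when does elitist selection weaken the performance of evolutionary algorithms?, arXiv:1508.06802, 2015.

[11] S. Droste, T. Jansen, I. Wegener, Upper and lower bounds for randomized search heuristics in black-box optimization, Theory Comput. Syst. 39 (2006) 525–544.

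[12] J. Edmonds, Minimum partition of a matroid into independent subsets, J. Res. Nat. Bur. Standards 69B (1965) 67–72.

[13] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987) 49–65.

[14] D.M. Kane, S. Lovett, S. Moran, J. Zhang, Active classification with comparison queries, in: Proc. FOCS, 2017.

[15] A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, in: Proc. COLT, 2022.

[16] S. Moran, M. Snir, U. Manber, Applications of Ramsey's theorem to decision tree complexity, J. ACM 32 (1985) 938–949.

[17] P. Pudlák, V. Rödl, Pseudorandom sets and explicit constructions of Ramsey graphs, in: Complexity of Computations and Proofs, Quad. Mat. 13, 2004.

[18] R. Raz, Fast learning requires good memory: a time-space lower bound for parity learning, in: Proc. FOCS, 2016.

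[19] T. Storch, Black-box complexity: advantages of memory usage, Inform. Process. Lett. 116 (2016) 428–432.

[20] T. Tao, Norm convergence of multiple ergodic averages for commuting transformations, Ergodic Theory Dynam. Systems 28 (2008) 657–688.

[21] J. Yu, M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320, 2026.
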